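# How the Value of Reward Lookahead Grows with Its Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Merlis, Baudry and Perchet (2024) attach to every Markov decision process a sequence $C_1\le\dots\le C_H$, where $C_L$ is the largest factor by which seeing rewards $L$ steps ahead can raise the optimal value. The last term is the coverability coefficient. We ask how this sequence can grow within one environment. With $A$ actions and deterministic transitions, the first term controls the last: $C_H\le A^{(C_1-1)/(A-1)}$ for any horizon and number of states, and trees attain equality. With random transitions, no such bound exists. Using nested error-correcting codes, we build environments where $C_1$ is bounded independently of the horizon while $C_H\ge A^{(1-\epsilon)H}$. We then determine all horizon-independent growth laws. The sequence is always submultiplicative, and every nondecreasing submultiplicative function $f$ is realized to within $f^{1+o(1)}$. This precision cannot be improved to a constant factor. As a consequence, a bounded one-step coefficient permits efficient learning in deterministic environments, but not in stochastic ones.

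## 1 Introduction

In reinforcement learning (RL), an agent usually commits to an action before it knows the reward. When rewards are announced early, it can do better in two ways. It can pick the best action where it stands, and it can travel to where a reward is about to appear. Merlis et al. (2024) measured this benefit by a competitive ratio $CR^L(P)$, which depends only on the dynamics $P$ and the lookahead range $L$. They gave a formula for it and bounded its worst case separately for each $L$.

Consider now a courier company that works on one fixed road network. It finds that seeing the orders at the current junction never increases revenue by more than a modest factor, whatever the demand. May it conclude that long-range forecasts also have limited value? More generally, can the benefit grow like $\log L$, like $L^{3/2}$, or like $2^{\sqrt L}$? Separate worst-case bounds do not answer these questions, which concern several ranges in the *same* environment.

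In this paper, we study the gains $C_L=1/CR^L(P)$ as a function of $L$. Our contributions are as follows. **(i)** We prove that the gains are submultiplicative. For deterministic dynamics, we also bound the full-lookahead gain by a sharp function of the one-step gain. **(ii)** We show that with stochastic dynamics, a constant one-step gain is compatible with a full-lookahead gain of nearly the largest possible exponential rate. **(iii)** We show that every nondecreasing submultiplicative growth law occurs, up to an exponent $1+o(1)$, and that some loss of precision is unavoidable. **(iv)** We apply these results to the question of Merlis et al. on whether the one-step coefficient can replace coverability in learning guarantees.

**Related Work.** Merlis et al. (2024) prove that $C_L\le\min\{SAH,(H-L+1)A^L\}$. Their tree examples have a one-step gain that is logarithmic in the full-lookahead gain, which is the widest separation we know of in earlier work. Later papers study planning and learning with lookahead (Merlis, 2024, 2026; Pla et al., 2026; Lu et al., 2026). To our knowledge, they do not examine the relations among the $C_L$.

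Coverability was introduced by Xie et al. (2023), and its description by minimum flows comes from Tirinzoni et al. (2022) and Al-Marjani et al. (2023). Our deterministic bound uses an argument in the spirit of Kraft's inequality and of Simon's (1983) lemma on low-sensitivity subsets of the cube. Laidlaw et al. (2023) give a different, reward-dependent condition under which random exploration succeeds.

Our construction borrows recursive majority (von Neumann, 1956), greedy codes (Gilbert, 1952) and concatenation (Forney, 1966). The property we need from a decoder is approximate differential privacy (Dwork et al., 2006), and our decoder resembles propose-test-release (Dwork and Lei, 2009). Analogous realization problems have been solved for the growth of algebras and of infinite words (Bell and Zelmanov, 2021; Greenfeld et al., 2024). We do not use those results.

## 2 Preliminaries

We consider episodic Markov decision processes (MDPs) with horizon $H$, finitely many states, $A\ge2$ actions at every state, kernels $P=(P_h)$ and initial distribution $\mu$. Rewards are nonnegative, independent across steps and independent of the transitions.

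### 2.1 Lookahead Gains and Profiles

At step $h$, an $L$-lookahead agent sees the realized rewards of all state-action pairs at steps $h,\dots,h+L-1$. Let $V^{L,*}$ be its optimal value. The ratio $CR^L(P)$ is the infimum of $V^{0,*}/V^{L,*}$ over all reward distributions, and the *gain* is $C_L=1/CR^L(P)$.

To compare horizons, we use the word *environment* for an infinite sequence of kernels with a fixed action set and finitely many states at each step. We write $C_{L|H}$ for the gain of its first $H$ steps. Its *profile* is the function $L\mapsto\sup_H C_{L|H}$. A function $f$ is *submultiplicative* if $f(L+L')\le f(L)f(L')$ for all $L,L'\ge1$.

### 2.2 Flows and Covers

From now on, all policies are Markovian and have no lookahead. Let $d_h^\pi(s)$ and $d_h^\pi(s,a)$ be the occupancy measures of $\pi$. Let $d_h^*(s)$ and $d_h^*(s\mid s_t=u)$ be the largest probabilities of reaching $s$ at step $h$, from the start and from state $u$ at step $t$. Our proofs rest on the following formula (Merlis et al., 2024, Theorem 2), where $t_L(h)=\max\{h-L+1,1\}$ and $x/0=+\infty$:

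$$
CR^L(P)=\min_{\pi}\max_{\sigma}\min_{h,s,a}\frac{d_h^\sigma(s,a)}{\sum_u d^\pi_{t_L(h)}(u)\,d_h^*(s\mid s_{t_L(h)}=u)}.\tag{1}
$$

A *flow of mass $c$* is an array $F=c\,d^\sigma$ for some policy $\sigma$. Equivalently, writing $F_h(s)=\sum_aF_h(s,a)$, it is a nonnegative array with

$$
F_1(s)=c\mu(s),\qquad F_{h+1}(s')=\sum_{s,a}F_h(s,a)P_h(s'\mid s,a).
$$

In particular, sums of flows are flows.

**Definition 1.** A flow $F$ is an *$L$-cover* of $\pi$ if $F_h(s,a)\ge d_h^\tau(s)$ for all $(h,s,a)$ and all policies $\tau$ that agree with $\pi$ at every step $t\le h-L$.

The largest such $d_h^\tau(s)$ is the denominator in (1). Hence **$C_L$ is the least $c$ such that every policy has an $L$-cover of mass $c$.** We use this description also for $L>H$, where it gives $C_L=C_H$, and we set $C_0=1$. It shows that $C_L$ is nondecreasing in $L$ and cannot increase when the horizon is shortened. Summing the constraints at step $h=L$ gives

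$$
C_L\ge A\sum_s d_L^*(s)\ge A\qquad(1\le L\le H).\tag{2}
$$

## 3 Long-Range Versus Short-Range Gains

We begin with the ways in which short-range gains limit long-range ones.

**Theorem 1** (Bounds from short-range gains; see Appendix A for the proof).

*All MDPs:* $C_{L+L'}\le C_LC_{L'}$ for all $L,L'\ge1$.

*Deterministic transitions:* For any initial distribution,
$$C_H\le A^{(C_1-1)/(A-1)}\le 2^{C_1-1}.$$
The first inequality is an equality for the complete $A$-ary tree, for every $A$ and $H$.

*Nearly minimal one-step gain:* In any MDP, $C_1\le A+\frac14$ implies $C_H\le2A$.

*Proof sketch.* **Part I.** We cover the $L$-step deviations of a policy, and then cover the $L'$-step deviations of that cover.

**Part II.** Fix a target state, and call an action fatal if it makes the target unreachable. A one-step cover of a path to the target loses a unit of mass at each fatal action along the path. It can therefore afford only $C_1-A$ of them, and the uniform policy avoids that many with good probability.

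**Part III.** We show by induction on the step that every policy reaches every state with at least half the optimal probability. ∎

The second part replaces the horizon in the known bound $C_H\le A^H$ by $(C_1-1)/(A-1)$. It answers the courier's first question positively for deterministic dynamics. The third part extends this answer to stochastic MDPs whose one-step gain is close to the minimum value $A$. We next show that it fails for larger constants.

## 4 Hiding the Gain from One-Step Agents

In a tree, a one-step cover loses mass at every branching, because the mass that takes a wrong turn never returns. We want a device that lets the agent choose freely between branches while almost all of this mass returns.

**Definition 2.** A *selector* over a finite alphabet $\Sigma$ is an MDP with a fixed initial state whose last transition produces an *output* in $\Sigma$. We require that each letter is produced with probability one by some fixed action sequence. The selector has *cost $(M,\delta)$* if every policy, with output law $p$, has a $1$-cover whose output vector is $Mp+\delta w$ for some probability vector $w$.

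Such a cover has mass $M+\delta$, so $C_1\le M+\delta$. The part $Mp$ ends where the policy ends and can be used again. Only the mass $\delta$ is wasted.

The *basic selector* has a single step and outputs the action. With $q$ actions it has cost $(1,q-1)$, as is seen by putting unit mass on every action. A *chain* of $b$ copies of a selector runs them one after another and keeps the earlier outputs in the state. It is a selector over $\Sigma^b$.

**Definition 3.** A *$(\Lambda,\eta)$-decoder* is a Markov kernel $D$ from $\Sigma^b$ to an alphabet $\Sigma'$ with two properties. Every $z\in\Sigma'$ has a word $y$ with $D(z\mid y)=1$. For all words $y,y'$ that differ in at most one letter,
$$\sum_z\big(D(z\mid y')-\Lambda D(z\mid y)\big)_+\le\eta.\tag{3}$$

**Proposition 1** (See Appendix B for the proof). A chain of $b$ copies of a selector of cost $(M,\delta)$ has cost $(M,b\delta)$. Applying a $(\Lambda,\eta)$-decoder as part of its last transition gives a selector of cost
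$$(M+b\Lambda\delta,\ b\eta\delta).$$

When $b\eta<1$, the waste shrinks. The increase in $M$ is proportional to the waste, so the operation can be repeated indefinitely at a bounded total cost.

**Theorem 2** (Bounded one-step gain with unbounded coverability; see Appendix B for the proof).

*A small constant:* For every $n\ge0$, some two-action MDP of horizon $H=24\cdot6^n$ has $C_1\le25$ and $C_H\ge2^{24\cdot2^n}$.

*Nearly maximal growth:* For all integers $A\ge2$ and $B\ge128$, there are an environment $\mathcal G$ with $A$ actions and a number $\rho$, with
$$1\ge\rho\ge1-\frac{4\log_2B+12}{B}>\frac12,$$
such that for all $1\le L\le H$ and $\epsilon>0$,
$$C_{1|H}\le17B^2A,\qquad A^{\rho L}\le C_{L|H}\le K A^{(1+\epsilon)\rho L}.$$
Here $K$ depends only on $A$, $B$ and $\epsilon$.

*Proof sketch.* **Part I.** A noisy majority of three bits is a $(4,\frac16)$-decoder. Each level of recursive majority therefore halves the waste. After $n$ levels, we can afford to chain $24\cdot2^n$ selectors.

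**Part II.** We replace majority by codes of distance five whose lengths double from level to level, so that the total loss of rate is small. For the upper bound on $C_L$, we treat each long block as a single action. We bound the one-step gain of the resulting environment and apply submultiplicativity. ∎

Theorem 1 shows that the noise in the decoder is essential. With a deterministic decoder, a policy can make errors at no cost until many further errors would be fatal. With a noisy one, such a policy has already sent some of its own mass to the wrong output, so the cover's mass that arrives there is not wasted.

## 5 Realizing Every Growth Law

Slowing down the environment $\mathcal G$ yields all other rates of growth.

**Theorem 3** (Characterization of profiles; see Appendix C for the proof).

*Necessity:* A profile that is finite at $L=1$ is finite everywhere, nondecreasing and submultiplicative. If the transitions are also deterministic, it is bounded.

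*Sufficiency:* For every nondecreasing submultiplicative $f:\{1,2,\dots\}\to[1,\infty)$, there is one environment such that for all $1\le L\le H$ and $\epsilon>0$,
$$f(L)\le C_{L|H}\le K f(L)^{1+\epsilon}.$$
It has $\max\{2,\lceil f(1)^2\rceil\}$ actions, and $K$ depends only on $f(1)$ and $\epsilon$.

*Precision:* If an MDP has $C_H\ge2^H$ and $C_L\le K2^L$ for all $1\le L\le H$, then $H=O(K^3\log(2K))$. Hence, for $f(L)=2^L$, the previous statement fails with $\epsilon=0$ for any number of actions.

*Proof sketch.* Necessity follows from Theorem 1. For sufficiency, we insert idle steps into $\mathcal G$ so that the number of moves in the first $L$ steps is proportional to $\log f(L)$. By submultiplicativity, no later window of length $L$ contains more moves.

For the last part, take $2C_L$ disjoint windows of length $L$. On average over these windows, playing uniformly in one of them loses at most half the probability of reaching any target. A cover can therefore skip one window at the price of a factor two. This is incompatible with growth that stays too close to $2^L$. ∎

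## 6 Examples

**Intermediate growth.** The functions $2+\log_2L$, $(1+L)^\alpha$ for $\alpha>0$, and $2^{\sqrt L}$ are nondecreasing and submultiplicative. By Theorem 3, each is a profile up to an exponent $1+o(1)$. None is the profile of a deterministic environment.

**Gains that appear late.** Fix $\ell$ and take $f(L)=2^{\lceil L/\ell\rceil}$. We obtain a four-action environment where $C_\ell$ is at most an absolute constant, while $C_H\ge2^{H/\ell}$. Thus, no fixed range can certify that longer forecasts are of limited use.

**A threshold for two actions.** Consider all two-action MDPs with $C_1\le c$. Their full-lookahead gains are at most $4$ for $c=9/4$, and are unbounded for $c=25$. The change from bounded to unbounded occurs at a critical constant in $[9/4,25]$.

**Learning with the one-step coefficient.** Suppose that the initial state is fixed, total rewards lie in $[0,1]$, and a finite class $\mathcal F$ of action-value functions is closed under Bellman backups. Xie et al. (2023, Theorem 1) obtain regret
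$$O\Big(H\sqrt{C_{\rm cov}\,T\log(TH|\mathcal F|/\delta)\log T}\Big)$$
over $T$ episodes, with probability $1-\delta$. Their coefficient satisfies $C_{\rm cov}\le C_H$, since it allows covering by arbitrary distributions. For deterministic transitions, Theorem 1 lets us replace it by $2^{C_1-1}$.

For stochastic transitions, no function of $C_1$ can take this place. Use $\mathcal G$ with $A=2$ and $B=128$, so that $C_1$ is at most an absolute constant. By Appendix B, step $H$ has $N$ states, with $2^{(H-1)/2}\le N\le2^H$, and each can be reached with probability one. Put a unit reward at an unknown one of them, $x$, so that the optimal value is $1$. Let $\mathcal F_h$ consist of the optimal step-$h$ action-value functions for the $N$ choices of $x$. The product class is closed under Bellman backups and has $\log_2|\mathcal F|\le H^2$.

Draw $x$ uniformly, and run any learner for $T$ episodes followed by one episode of its output policy. Couple this with a run in which all rewards are zero. That run visits at most $T+1$ states at step $H$, independently of $x$, and the two runs coincide if it misses $x$. The expected value of the output is therefore at most $(T+1)/N$. Reaching value $\frac12$ takes $2^{\Omega(H)}$ episodes, even with known dynamics. The same holds for offline trajectories from any logging policy chosen independently of $x$.

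## 7 Conclusions and Future Work

We described how the value of reward lookahead can depend on its range. In deterministic environments, a bounded one-step gain bounds the gain at every range. In stochastic environments, monotonicity and submultiplicativity are the only restrictions on horizon-independent growth, up to an exponent $1+o(1)$.

Two quantitative questions remain open. The first is the value of the critical constant in $[9/4,25]$. The second is the smallest overhead $C_L/f(L)$ achievable in Theorem 3. For $f(L)=2^L$, we showed that it can be $2^{o(L)}$, and that its maximum over $L\le H$ must be $\Omega((H/\log H)^{1/3})$.

## Appendix A. Proofs for Bounds from Short-Range Gains

Fix a target state $s$ at step $h$, and let $v=d_h^*(s)$ and $U_t(u)=d_h^*(s\mid s_t=u)$. For $t<h$, define
$$\Delta_t(u,a)=U_t(u)-\sum_{u'}P_t(u'\mid u,a)U_{t+1}(u')\ge0,\qquad k_t(u)=\sum_a\Delta_t(u,a).$$
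Every state has an action with $\Delta_t(u,a)=0$. A policy is *greedy* if it uses only such actions, at all states and all steps $t<h$.

For a flow $F$ of mass $c$, telescoping the quantities $\sum_uF_t(u)U_t(u)$ gives the performance difference identity (Kakade and Langford, 2002):
$$\sum_{t<h}\sum_{u,a}F_t(u,a)\Delta_t(u,a)+F_h(s)=cv.\tag{4}$$
A greedy policy $\pi$ thus has $d_h^\pi(s)=v$. A $1$-cover of $\pi$ satisfies $F_t(u,a)\ge d_t^\pi(u)$ and $F_h(s)\ge Av$. Taking one of mass $C_1$ in (4) yields
$$\sum_{t<h}\sum_ud_t^\pi(u)k_t(u)\le(C_1-A)v.\tag{5}$$

*Proof of Theorem 1.*

**All MDPs.** Fix $\pi$. Let $C_Ld^\sigma$ be an $L$-cover of $\pi$, and let $G$ be an $L'$-cover of $\sigma$ of mass $C_{L'}$. We show that $C_LG$ is an $(L+L')$-cover of $\pi$.

Let $\tau$ agree with $\pi$ through step $h-L-L'$. If $h\le L'$, then $G_h(s,a)\ge d_h^\tau(s)$ already holds, and $C_L\ge1$. Otherwise, put $j=h-L'$. The first cover gives $d_j^\tau(u,a)\le C_Ld_j^\sigma(u,a)$ for all $u,a$. Let $\tau'$ follow $\sigma$ through step $j$ and $\tau$ afterwards. Propagating the last inequality to step $h$ gives
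$$d_h^\tau(s)\le C_Ld_h^{\tau'}(s)\le C_LG_h(s,a).$$

**Deterministic transitions.** Fix a target with $v>0$. Now $U_t$ takes values in $\{0,1\}$, and $k_t(u)\le A-1$ counts the actions that take it from $1$ to $0$. Let $\pi$ be uniform over the other $A-k_t(u)$ actions, so that $\pi$ is greedy.

The event $E=\{U_1(s_1)=1\}$ has probability $v$. On $E$, the policy $\pi$ reaches the target. Off $E$, all $k_t(s_t)$ vanish. Thus (5) reads
$$\mathbb E^\pi\Big[\sum_{t<h}k_t(s_t)\,\Big|\,E\Big]\le C_1-A.$$
The likelihood ratio of the uniform policy to $\pi$, along a trajectory of $\pi$, is $\prod_{t<h}(1-k_t(s_t)/A)$. By concavity of the logarithm, $1-k/A\ge A^{-k/(A-1)}$ for $0\le k\le A-1$. Jensen's inequality then gives
$$d_h^{\rm unif}(s,a)\ge\frac vA\,\mathbb E^\pi\Big[A^{-\sum_{t<h}k_t(s_t)/(A-1)}\,\Big|\,E\Big]\ge vA^{-(C_1-1)/(A-1)}.$$
So $A^{(C_1-1)/(A-1)}d^{\rm unif}$ is an $H$-cover of every policy. The second inequality of the theorem follows from $A\le2^{A-1}$.

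The complete tree is a chain of $H$ basic selectors. Proposition 1, whose proof does not use this theorem, gives $C_1\le1+H(A-1)$. With (2), we get $A^H\le C_H\le A^{(C_1-1)/(A-1)}\le A^H$.

**Nearly minimal one-step gain.** We prove by induction on $h$ that $d_h^\sigma(s)\ge\frac12d_h^*(s)$ for all $\sigma$ and $s$. This is clear for $h=1$. For a later target, let $\pi$ be greedy. The induction hypothesis gives $d_t^\sigma(u,a)\le d_t^*(u)\le2d_t^\pi(u)$ for $t<h$. By (4) and (5),
$$v-d_h^\sigma(s)=\sum_{t<h}\sum_{u,a}d_t^\sigma(u,a)\Delta_t(u,a)\le2(C_1-A)v\le\frac v2.$$
Hence $2A\,d^{\rm unif}$ is an $H$-cover of every policy. ∎

## Appendix B. Proofs for Hiding the Gain

Each letter of a selector can be produced with probability one. Therefore, every nonnegative vector on its alphabet is the output of some flow. We call such a flow a *steering flow*.

*Proof of Proposition 1.*

**Chaining.** Fix a policy $\pi$ of the chain. Let $Y\in\Sigma^b$ be its output and $\nu$ the law of $Y$. We also write $\nu(y)$ for the probability of a prefix $y$.

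In the $i$-th copy, entered with prefix $y\in\Sigma^{i-1}$, the policy acts as a policy $\pi_y$ of the selector. Its output law $p_y$ satisfies $\nu(yz)=\nu(y)p_y(z)$. Let $F_y$ be a $1$-cover of $\pi_y$ with output $Mp_y+\delta w_y$. In this copy, place the flow
$$\nu(y)\big[F_y+(b-i)\delta\,d^{\pi_y}\big].\tag{6}$$
It meets all the constraints of a $1$-cover of $\pi$ inside the copy. Its mass is $\nu(y)(M+(b-i+1)\delta)$, and its output at the prefix $yz$ is
$$\nu(yz)\big(M+(b-i)\delta\big)+\delta\,\nu(y)w_y(z).$$

For $i<b$, the first term is exactly the mass that (6) needs in the next copy. For $i=b$, it contributes $M\nu$ to the final output. Steer the second term through the remaining copies, so that the appended suffix has the law of $Y_{>i}$ given $Y_{<i}=y$.

These pieces form a $1$-cover of $\pi$ with output
$$M\nu+\delta\sum_{i=1}^b\nu^{(i)}.\tag{7}$$
Here $\nu^{(i)}$ is the law of the word $Y^{(i)}$ obtained from $Y$ by replacing its $i$-th letter with a fresh draw from $w_{Y_{<i}}$. This proves the first claim.

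**Decoding.** The decoded chain is a selector by the first property in Definition 3. Put $p=\nu D$ and $p^{(i)}=\nu^{(i)}D$. The words $Y$ and $Y^{(i)}$ differ in at most one letter. By convexity and (3),
$$\sum_z\big(p^{(i)}(z)-\Lambda p(z)\big)_+\le\mathbb E\sum_z\big(D(z\mid Y^{(i)})-\Lambda D(z\mid Y)\big)_+\le\eta.$$
Hence $p^{(i)}\le\Lambda p+\eta w^{(i)}$ for some probability vector $w^{(i)}$.

After decoding, the cover (7) has output $Mp+\delta\sum_ip^{(i)}$. Add to it a steering flow with the nonnegative output $\delta\sum_i(\Lambda p+\eta w^{(i)}-p^{(i)})$. The sum is still a $1$-cover, and its output is
$$(M+b\Lambda\delta)\,p+b\eta\delta\cdot\frac1b\sum_iw^{(i)}.\qquad∎$$

*Proof of Theorem 2.*

**A small constant.** On three bits, let $D$ output $1$ with probability $0,\frac16,\frac56,1$ when the word has $0,1,2,3$ ones. Changing one bit raises the probability of only one output. It does so from $0$ to $\frac16$, from $\frac16$ to $\frac56$, or from $\frac56$ to $1$. In each case, the new value is at most four times the old one plus $\frac16$. So $D$ is a $(4,\frac16)$-decoder.

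Proposition 1 now maps the cost $(M,\delta)$ to $(M+12\delta,\delta/2)$. Starting from the basic binary selector, $n$ rounds give a binary selector of horizon $3^n$ and cost $(25-24\cdot2^{-n},\,2^{-n})$.

A chain of $k=24\cdot2^n$ copies has horizon $24\cdot6^n$ and $C_1\le25$. An $H$-cover dominates every occupancy measure, so its output is at least $1$ on each of the $2^k$ words. Thus $C_H\ge2^k$.

**Nearly maximal growth: the construction.** Let $b_n=2^nB$, $T_0=1$ and $T_{n+1}=b_nT_n$. Let $\Sigma_0$ be the action set. Given $\Sigma_n$, of size $q_n$, Lemma 1 in Appendix D provides an $(8b_n,\frac1{8b_n})$-decoder $D_n$ from $\Sigma_n^{b_n}$ to an alphabet $\Sigma_{n+1}$, with
$$\frac{q_n^{b_n}}{(b_nq_n)^4}\le q_{n+1}\le q_n^{b_n}.\tag{8}$$

A state of $\mathcal G$ is a list of buffers, numbered $0,1,2,\dots$ and initially empty. Buffer $n$ holds fewer than $b_n$ letters of $\Sigma_n$. Each action is appended to buffer $0$. Whenever buffer $n$ reaches length $b_n$, its content is passed through $D_n$, the result is appended to buffer $n+1$, and buffer $n$ is emptied. All these updates happen within one transition.

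Let $\mathcal G_n$ be the analogous environment that has only the buffers $n,n+1,\dots$ and has action set $\Sigma_n$. Thus $\mathcal G_0=\mathcal G$. For $N\ge n$, the first $T_N/T_n$ steps of $\mathcal G_n$ form a selector over $\Sigma_N$. It is obtained from the basic selector over $\Sigma_n$ by $N-n$ rounds of chaining and decoding.

**The one-step gain.** Start from the cost $(1,q_n-1)$. The round that uses $D_j$ maps $(M,\delta)$ to $(M+8b_j^2\delta,\delta/8)$. The total increase in $M$ is therefore at most
$$\sum_{i\ge0}8(2^ib_n)^2\,8^{-i}q_n=16b_n^2q_n.$$
Since $N$ is arbitrary and shortening the horizon cannot increase a gain,
$$C_{1|H}(\mathcal G_n)\le17b_n^2q_n\quad\text{for all }H.\tag{9}$$
The case $n=0$ is the stated bound on $C_{1|H}$.

**The rate.** Put $\rho_n=(\log_Aq_n)/T_n$. By (8), this sequence is nonincreasing from $\rho_0=1$, and
$$\rho_n-\rho_{n+1}\le\frac4{b_n}\Big(\frac{\log_2b_n}{T_n}+1\Big).$$
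For $n=0$, the right side is $4(\log_2B+1)/B$. For $n\ge1$, we have $T_n\ge b_n/2\ge\log_2b_n$, so it is at most $8/b_n$. These later terms sum to $8/B$. Hence $\rho=\lim_n\rho_n$ satisfies the stated bounds.

**The lower bound.** After $j$ moves, the buffer lengths are the digits of the expansion $j=\sum_nc_nT_n$ with $0\le c_n<b_n$. Every choice of contents is reached with probability one by producing its letters in order, starting with the highest buffer. The number of these states is
$$\prod_nq_n^{c_n}\in[A^{\rho j},A^j].\tag{10}$$
By (2), $C_{L|H}\ge A^{1+\rho(L-1)}\ge A^{\rho L}$.

**The upper bound.** Fix $n$, and write $T=T_n$ and $k=\lceil L/T\rceil+1$. We claim that for all $m\ge1$,
$$C_{L|mT}(\mathcal G)\le A^T\,C_{k|m}(\mathcal G_n).\tag{11}$$

Divide time into blocks of length $T$. During a block, the content $x$ of the buffers $n,n+1,\dots$ is fixed. The lower buffers run a selector over $\Sigma_n$, whose output acts on $x$ as an action of $\mathcal G_n$. A policy $\pi$ of $\mathcal G$ thus induces a policy $\bar\pi$ of $\mathcal G_n$, where $\bar\pi_i(\cdot\mid x)$ is the output law in block $i$. The law of $x$ in that block is $d_i^{\bar\pi}$.

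Let $\bar F$ be a $k$-cover of $\bar\pi$ of mass $C_{k|m}(\mathcal G_n)$, and set $\lambda_i(x)=\min_z\bar F_i(x,z)$. In block $i$ at $x$, send mass $A^T\lambda_i(x)$ through the selector with uniform actions. Its output at any letter $z$ is at most $A^T\lambda_i(x)\le A^T\bar F_i(x,z)$. Add a steering flow so that the output is exactly $A^T\bar F_i(x,\cdot)$. Since $\bar F$ is a flow, these pieces join into a flow $F$ of $\mathcal G$ with $A^T$ times the mass of $\bar F$.

It remains to check that $F$ is an $L$-cover. Let $h$ lie in block $i$, and let $\tau$ agree with $\pi$ through step $h-L$. Since $(i-k)T\le h-L$, the policies $\bar\tau$ and $\bar\pi$ agree through step $i-k$. Hence $d_i^{\bar\tau}(x)\le\lambda_i(x)$. Within a block, the uniform policy visits each pair $(u,a)$ with at least $A^{-T}$ times the probability that any other policy visits $u$. So $F_h((x,u),a)\ge d_h^\tau((x,u))$, which proves (11).

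Combining (11), submultiplicativity and (9), we get for every $H$ that
$$C_{L|H}(\mathcal G)\le A^{T_n}\big(17b_n^2q_n\big)^{L/T_n+2}.$$
Finally, $T_n^{-1}\log_A(17b_n^2q_n)\to\rho$. Choose $n$ so that this quantity is at most $(1+\epsilon)\rho$, and take $K=A^{T_n}(17b_n^2q_n)^2$. ∎

## Appendix C. Proofs for Growth Laws

*Proof of Theorem 3.*

**Necessity.** Apply Theorem 1 at each horizon and take the supremum over $H$.

**Sufficiency: the construction.** Take $\mathcal G$ with $A=\max\{2,\lceil f(1)^2\rceil\}$ and $B=128$. Put $\beta=A^\rho$, so that $\beta>1$ and $A\ge\beta\ge f(1)$. Set $f(0)=1$ and
$$g(h)=\lceil\log_\beta f(h)\rceil.$$
The function $g$ is nondecreasing and subadditive, with $g(0)=0$ and $g(1)\le1$. Its increments are therefore $0$ or $1$.

Call step $h$ *active* if $g(h)>g(h-1)$. At an active step, the new environment makes the next move of $\mathcal G$. At any other step, all actions leave the state unchanged. Its states at step $h$ are those of $\mathcal G$ at step $j(h)=g(h-1)+1$.

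**Sufficiency: the lower bound.** By (2) and (10),
$$C_{L|H}\ge A\beta^{g(L-1)}\ge f(1)f(L-1)\ge f(L).$$

**Sufficiency: the upper bound.** Restricting a policy $\pi$ to the active steps gives a policy $\pi'$ of $\mathcal G$, which we extend arbitrarily to horizon $g(H)+1$. Let $k=g(L-1)+1$, and let $F'$ be a $k$-cover of $\pi'$. Define
$$F_h(s,a)=\begin{cases}F'_{j(h)}(s,a)&\text{if }h\text{ is active},\\ F'_{j(h)}(s)/A&\text{otherwise}.\end{cases}$$
This is a flow with the same mass as $F'$.

Let $\tau$ agree with $\pi$ through step $h-L$. If $h\ge L$, subadditivity gives
$$j(h)-k=g(h-1)-g(L-1)\le g(h-L).$$
If $h<L$, then $j(h)-k\le0$. In both cases, $\tau'$ agrees with $\pi'$ through step $j(h)-k$. Thus $F'_{j(h)}(s,a)\ge d^{\tau'}_{j(h)}(s)=d_h^\tau(s)$ for every $a$, and the same holds for the average over $a$.

So $F$ is an $L$-cover of $\pi$. Since $\beta^k\le A^2f(L)$, Theorem 2 gives
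$$C_{L|H}\le K\beta^{(1+\epsilon)k}\le KA^{2+2\epsilon}f(L)^{1+\epsilon}.$$

**Precision.** By (2), $K\ge1$. Set $L=\lceil\log_2(16K^2)\rceil$ and $m=\lceil64K^3\rceil$. If $H\le mL$, there is nothing to prove. Otherwise, $2C_L\le2K2^L\le m$.

Let $Z_h$ be the least mass of a flow with $F_h(s,a)\ge d_h^*(s)$ for all $s,a$ at the single step $h$. An $h$-cover is such a flow, so $Z_h\le C_h\le K2^h$. Adding these flows over $h$ gives $C_H\le\sum_hZ_h$. For $h>mL$, Lemma 2 gives
$$Z_h\le2K^22^{h-L}\le2^h/8.$$
Therefore,
$$2^H\le C_H\le K2^{mL+1}+2^H/4.$$
It follows that $H\le mL+\log_2K+2=O(K^3\log(2K))$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 1.** Let $|\Sigma|=q$, $b\ge4$ and $0<\eta\le\frac12$. There is a $(1/\eta,\eta)$-decoder from $\Sigma^b$ to an alphabet $\Sigma'$ with $q^b/(bq)^4\le|\Sigma'|\le q^b$.

*Proof.* Let $\Sigma'\subseteq\Sigma^b$ be a maximal set of codewords at pairwise Hamming distance at least five. The balls of radius four around them cover $\Sigma^b$, and each has at most $\binom b4q^4\le(bq)^4$ words. This gives the size bound.

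For a codeword $z$, let $D(z\mid y)$ equal $1$, $1-\eta$ or $\eta$ when $y$ is at distance $0$, $1$ or $2$ from $z$, and let it be zero otherwise. At most one codeword is within distance two of $y$. Give the remaining probability to a new symbol $\bot$. We check (3) with $\Lambda=1/\eta$ in three cases.

- If $y$ is a codeword, then $D(y\mid y)=1$, and $D(\cdot\mid y')$ puts mass at most $\eta$ outside $y$.
- If $y$ is at distance one or two from a codeword $z$, then $D(z\mid y)$ and $D(\bot\mid y)$ are both at least $\eta$. These two symbols contribute nothing to (3). Every other codeword is at distance at least two from $y'$, so together they receive mass at most $\eta$.
- If $y$ is at distance at least three from all codewords, then $D(\bot\mid y)=1$, and $D(\cdot\mid y')$ puts mass at most $\eta$ outside $\bot$.

Finally, identify $\bot$ with one fixed codeword. This preserves (3), since $(a+a')_+\le a_++a'_+$. Every codeword is still decoded to itself with probability one. ∎

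**Lemma 2.** Let $Z_h$ be as in Appendix C. If $m\ge2C_L$ is an integer and $mL<h\le H$, then
$$Z_h\le2\max_{1\le i\le m}C_{(i-1)L}\,C_{h-iL}.$$

*Proof.* **Step I: uniform play in one window.** Fix a target $s$ at step $h$, and use the notation of Appendix A. Let $\pi$ be greedy. Let $\pi_i$ play uniformly in the window $I_i=\{(i-1)L+1,\dots,iL\}$ and follow $\pi$ elsewhere.

Let $F$ be an $L$-cover of $\pi$ of mass $C_L$. For $t\in I_i$, the policy $\pi_i$ agrees with $\pi$ through step $t-L$, so $d_t^{\pi_i}\le F_t$. Applying (4) to each $d^{\pi_i}$ and then to $F$ gives
$$\sum_{i=1}^m\big(v-d_h^{\pi_i}(s)\big)=\sum_{i=1}^m\sum_{t\in I_i}\sum_{u,a}d_t^{\pi_i}(u,a)\Delta_t(u,a)\le C_Lv\le\frac{mv}2.$$
Hence
$$d_h^*(s)\le\frac2m\sum_{i=1}^md_h^{\pi_i}(s).\tag{12}$$

**Step II: one flow for all targets.** Fix $i$ and put $t=(i-1)L$. There is a policy $\sigma$ with $d_{t+1}^\tau(u)\le C_td_{t+1}^\sigma(u)$ for all $\tau$ and $u$. For $t=0$, any policy works. For $t\ge1$, normalize a $t$-cover of mass $C_t$, which dominates every occupancy measure at step $t$. We may take $\sigma$ to be uniform after step $t$.

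Let $G^{(i)}$ be an $(h-iL)$-cover of $\sigma$ of mass $C_{h-iL}$. It does not depend on $s$. Let $\sigma'$ follow $\sigma$ through step $iL$ and $\pi$ afterwards. Since $\sigma'$ and $\pi_i$ coincide after step $t$,
$$d_h^{\pi_i}(s)\le C_t\,d_h^{\sigma'}(s)\le C_t\,G_h^{(i)}(s,a)\quad\text{for all }a.$$
By (12), the flow $\frac2m\sum_iC_{(i-1)L}G^{(i)}$ is at least $d_h^*(s)$ at every pair $(s,a)$ of step $h$. Its mass is at most the stated bound. ∎
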